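# A Leave-One-Out Formula for Lipschitz Losses and the Training-Conditional Coverage of Full Conformal Quantile Regression with Sub-Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

The high-dimensional analysis of full conformal regression rests on a formula relating the fitted residual of the test point to its leave-one-out residual. Gibbs and Candès (2025) conjectured that this formula extends to the dual variable of unregularized quantile regression, where the loss is not smooth and the objective is not strongly convex. We prove their conjecture, including its system of limiting equations, for every aspect ratio in $(0,1)$. The proof gives a much more general result. Suppose that the dimension is at most proportional to the sample size, the covariates are sub-Gaussian, the response is tight and has a regular conditional density, and the fit is bounded and does not interpolate. Then the leave-one-out formula holds for every convex Lipschitz loss uniquely minimized at zero and every convex penalty. The coordinates of the covariates may be dependent, no linear model is assumed, and the estimator is not modified. Under the same conditions, full conformal quantile regression with an unpenalized intercept is asymptotically an explicit random shift of the ordinary quantile estimate, and its training-conditional coverage converges to the nominal level.

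## 1 Introduction

Let $\{(X_i,Y_i)\}_{i=1}^{n+1}$ be i.i.d. pairs in $\mathbb R^d\times\mathbb R$. We observe the training set $\mathcal D=\{(X_i,Y_i)\}_{i=1}^n$ together with $X_{n+1}$, and we want a set that contains $Y_{n+1}$ with probability $1-\alpha$. Full conformal inference (Vovk et al., 2005) achieves this on average over $\mathcal D$ by adding the test point to the fit. Its coverage given $\mathcal D$ can be far from $1-\alpha$ (Bian and Barber, 2023).

Gibbs and Candès (2025) showed that this does not happen for smooth, ridge-penalized regressions when $d/n$ converges to a constant. Their argument turns on one relation. Let $\hat\beta$ and $\hat\beta_{(n+1)}$ be the coefficients fit with and without the test point, and let $\hat\eta_{n+1}$ be the slope of the loss at the fitted test residual. Then

$$X_{n+1}^\top\hat\beta= X_{n+1}^\top\hat\beta_{(n+1)}+c(X_{n+1})\,\hat\eta_{n+1}+o_{\mathbb P}(1)\tag{1.1}$$

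for a deterministic function $c$. This says how much the test point is overfit, and hence what the conformal correction does.

Relation (1.1) goes back to El Karoui et al. (2013). El Karoui (2018) proved it for smooth losses, ridge penalties and elliptical covariates. Bellec (2025, 2026) allows non-smooth, strongly convex penalties when the covariates are Gaussian. Related approximations underlie approximate leave-one-out cross-validation (Rad and Maleki, 2020; Auddy et al., 2023). Recent work on general non-Gaussian designs includes Yaakoubi et al. (2026) and Zhang et al. (2026).

Quantile regression is a linear program. It has neither a smooth loss nor curvature, and $\hat\eta_{n+1}$ is a dual variable that cannot be read off from the residual. This variable defines the conformal method of Gibbs, Cherian and Candès (2025a). Gaussian comparison inequalities describe the limiting behaviour of the coefficients (Bai et al., 2021) and of the dual variables (Gibbs, Cherian and Candès, 2025b). Gibbs and Candès stated the leave-one-out formula for this problem as their Conjecture 2, and noted that it was open even for Gaussian covariates.

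In this article we prove (1.1) without smoothness or curvature. We require sub-Gaussian covariates, a tight response with a regular conditional density, and a fit that is bounded and does not interpolate. Under these conditions we obtain the following.

- For every convex Lipschitz loss uniquely minimized at zero and every convex penalty, all near-minimizers of the objective are close to one another (Theorem 1). Moreover, (1.1) holds with $c(x)=x^\top A_nx$ for a deterministic matrix $A_n$ (Theorem 2).
- Full conformal quantile regression with an unpenalized intercept has asymptotically exact training-conditional coverage (Theorem 3).

In the model of Gibbs and Candès the conditions hold whenever $d/n\to\gamma\in(0,1)$, and every assertion of their Conjecture 2 is true (Theorem 4).

Our results give no rates. They also exclude the squared loss, so they do not address the LASSO conjecture in the same paper.

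## 2 Full conformal quantile regression and the limits of stability

Let $\ell_\alpha(r)=\max\{r,0\}-\alpha r$ be the pinball loss. Fit a quantile regression to $\mathcal D\cup\{(X_{n+1},y)\}$, and let $\hat\eta^y_{n+1}\in[-\alpha,1-\alpha]$ be the dual variable of the added point. Gibbs, Cherian and Candès (2025a) draw an independent $U\sim\mathrm{Uniform}(-\alpha,1-\alpha)$ and report

$$\hat C=\{y:\hat\eta^y_{n+1}<U\}.$$

The training-conditional coverage of this set is $1-\alpha-\mathbb E[\hat\eta_{n+1}\mid\mathcal D]$, where $\hat\eta_{n+1}=\hat\eta^{Y_{n+1}}_{n+1}$.

General training-conditional guarantees assume that the score is stable (Liang and Barber, 2023; Amann, 2025). Convexity supplies a weak form of stability. If two objectives share the losses indexed by $I$, their residuals and dual variables satisfy

$$\sum_{i\in I}(\eta_i-\eta_i')(r_i-r_i')\le\text{the oscillation of the difference of the objectives},\tag{2.1}$$

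and each term is non-negative (see Appendix C.2). For the pinball loss, a term vanishes whenever both residuals are zero or both have the same sign. A constant fraction of the residuals are zero in high dimensions, and (2.1) places no constraint on their dual variables.

For the same reason, it is not enough to analyze a smoothed problem and let the smoothing vanish. The original objective could have a long flat direction, in the primal or in the dual, that any smoothing removes. Most of our work goes into excluding both possibilities.

## 3 Setting and assumptions

The law of $(X,Y)$ may depend on $n$. Put $\ell_i(\beta)=\ell(Y_i-X_i^\top\beta)$ and

$$L_{\rm full}=\sum_{i=1}^{n+1}\ell_i+\mathcal R,\qquad L_{\rm train}=\sum_{i=1}^{n}\ell_i+\mathcal R .$$

Let $\hat\beta$ minimize $L_{\rm full}$, with residuals $\hat r_i=Y_i-X_i^\top\hat\beta$. Let $\hat\eta$ be a dual solution, meaning that

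$$\hat\eta_i\in\partial\ell(\hat r_i),\qquad \sum_{i=1}^{n+1}\hat\eta_iX_i\in\partial\mathcal R(\hat\beta).\tag{3.1}$$

If there are several solutions, one is chosen by any measurable rule that treats the data points symmetrically. Let $\hat\beta_{(n+1)}$ be any minimizer of $L_{\rm train}$ computed from $\mathcal D$.

To quantify interpolation, define

$$\pi=\lim_{T\to\infty}\lim_{s\to\infty}\liminf_{n\to\infty}\ \inf\left\{\mathbb P(X^\top QX>T):0\preceq Q\preceq I_d,\ \operatorname{tr}Q\ge s\right\},$$

where an empty infimum equals one. Informally, $\pi$ is the size of the smallest subpopulation that has many directions of its own.

**Assumptions:**

1. The loss $\ell$ is fixed, convex and 1-Lipschitz, with $\ell(0)=0<\ell(r)$ for $r\ne0$. The penalty $\mathcal R=\mathcal R_n$ is deterministic, closed, proper and convex.
2. We have $d=O(n)$ and $\mathbb E[XX^\top]=I_d$. For a constant $K$, $\mathbb E\exp((u^\top X)^2/K^2)\le2$ for all unit vectors $u$.
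3. We have $Y=O_{\mathbb P}(1)$. Given $X$, the response has a density $f(y\mid X)$ bounded above by a constant, and $1/\inf_{|y|\le T}f(y\mid X)=O_{\mathbb P}(1)$ for each $T$.
4. For a constant $B$, with probability tending to one, $\hat\beta$ exists and $\|\hat\beta\|\le B-1$.
5. The fit does not interpolate: $\lim_{t\downarrow0}\limsup_n\mathbb P(|\hat r_{n+1}|\le t)<\pi$.

Since $\mathcal R$ is arbitrary, isotropy is only a choice of coordinates. The covariates need not be centred, so they may include an intercept. One example is the elliptical model

$$X=(1,\lambda W).\tag{3.2}$$

Here $W\in\mathbb R^{d-1}$ has i.i.d. entries from a fixed centred sub-Gaussian law with unit variance. The scalar $\lambda>0$ is independent of $W$ and has a fixed bounded law with $\mathbb E\lambda^2=1$.

The last two assumptions often follow from the first three.

**Lemma 1.** *Suppose Assumptions 1–3 hold and $\mathcal R$ is minimized at zero. Then Assumptions 4 and 5 hold if either*

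*(a) $\limsup d/n<\gamma_K$, where $\gamma_K>0$ depends only on $K$, or*

*(b) the covariates follow (3.2) and $\limsup d/n<1$.*

**Additional notation:** We write $\operatorname{prox}(c\ell)(e)=\operatorname{argmin}_r\{c\ell(r)+(e-r)^2/2\}$, $Z\sim N(0,I_d)$ and $g_\Xi\sim N(0,\Xi)$. A subscript on $\mathbb E$ names the only variable being integrated, and $a\ll b$ means $a=o(b)$. In the auxiliary constructions below we set $\mathcal R=+\infty$ outside the ball $\mathbb B$ of radius $B$, and $\operatorname{osc}$ denotes supremum minus infimum over $\mathbb B$. The theorems concern the original, unrestricted problem.

## 4 Results

Assumptions 1–5 are in force throughout this section.

### 4.1 Perturbed regressions

We first identify the matrix $A_n$. As a device for the proof, we add a small ridge penalty and a Gaussian linear term, as in the objective perturbation of Chaudhuri et al. (2011). Let $\tau\in(0,1)$ and $\sigma\ge\tau\sqrt n$. For a closed proper convex function $L$, define

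$$\beta_L(\theta)=\operatorname{argmin}_\beta\left\{L(\beta)+\frac{\tau n}2\|\beta\|^2-\theta^\top\beta\right\},\qquad A_L=\mathbb E_Z[\nabla\beta_L(\sigma Z)].$$

The map $\beta_L$ is the gradient of a convex function and is $1/(\tau n)$-Lipschitz, so $0\preceq A_L\preceq I_d/(\tau n)$. Unless stated otherwise, $\sigma=\tau\sqrt n$.

Adding an observation with dual variable $t$ shifts $\theta$ by $tX$. The response to this shift is linear.

**Lemma 2.** *For every deterministic $L$, and $X$ independent of $Z$,*

$$\mathbb E\sup_{|t|\le3}\left|X^\top\beta_L(\sigma Z+tX)-X^\top\beta_L(\sigma Z)-tX^\top A_LX\right|\le e^{C/\tau^2}n^{-1/4}.$$

From now on $\tau=\tau_n$ tends to zero slowly, as specified in Appendix A.

Consider two random objectives $L$ and $L'$, each the sum of $\mathcal R$ and a finite convex function. Give them deterministic noise levels $\sigma,\sigma'\ge\tau\sqrt n$ and standard Gaussian vectors $Z,Z'$, each independent of its own objective. We call the objectives *neighbours* if there is a deterministic index set $I$ with the following properties.

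- The functions $L-\sum_{i\in I}\ell_i$ and $L'-\sum_{i\in I}\ell_i$ are convex. Jointly with $Z$ and $Z'$, they are independent of $\{(X_i,Y_i)\}_{i\in I}$.
- We have $\operatorname{osc}(L-L')+(\sigma+\sigma')\sqrt n=o_{\mathbb P}(|I|)$.

**Lemma 3.** *If $L$ and $L'$ are neighbours and $\operatorname{tr}A_L=O_{\mathbb P}(1)$, then*

$$\|\beta_L(\sigma Z)-\beta_{L'}(\sigma'Z')\|+\mathbb E_X\left|X^\top(A_L-A_{L'})X\right|\stackrel{\mathbb P}{\to}0 .$$

We now define

$$A_n=\mathbb E[A_{L_{\rm train}}],\qquad c(x)=x^\top A_nx.$$

This matrix also governs the unperturbed objective. For $\tau n\ll m\ll n$, let $L_0=\sum_{i\le n+1-m}\ell_i+\mathcal R$ and

$$G_0(\theta)=\max_\beta\{\theta^\top\beta-L_0(\beta)\},\qquad\Gamma(\Xi)=\mathbb E_g[G_0(g_\Xi)]-G_0(0).$$

**Lemma 4.** *We have $\operatorname{tr}A_n=O(1)$ and $\operatorname{tr}A_{L_{\rm train}}-\operatorname{tr}A_n\stackrel{\mathbb P}{\to}0$. Moreover,*

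$$\mathbb E[\Gamma(\Xi)]=\tfrac12\operatorname{tr}(A_n\Xi)+o(m),$$

*uniformly over matrices $\Xi=m\,\mathbb E[w(X)XX^\top]$ with $0\le w\le18$.*

### 4.2 Stability of the unperturbed fit

Our first theorem excludes flat directions in the primal problem.

**Theorem 1.** *Under Assumptions 1–5, for every non-negative sequence $s_n=o(n)$,*

$$\sup\left\{\|\beta-\hat\beta\|:L_{\rm full}(\beta)\le L_{\rm full}(\hat\beta)+s_n\right\}\stackrel{\mathbb P}{\to}0 .$$

*Moreover, $\hat\beta_{(n+1)}$ exists with probability tending to one, and $\|\hat\beta-\hat\beta_{(n+1)}\|\stackrel{\mathbb P}{\to}0$.*

The proof uses observations whose responses happen to fall very close to a preliminary prediction. Deleting them barely changes the optimal value. Every near-minimizer must therefore fit them well and also lie in a set of small Gaussian width that does not depend on their covariates. These observations then act as a holdout set.

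### 4.3 The leave-one-out formula

To exclude flat directions in the dual problem, we hold out $m$ observations. Their dual variables act on the rest of the problem through $\sum_k\eta_kX_k$. Since $\eta$ may depend on the data in an arbitrary way, we need a Gaussian approximation that holds for all coefficient vectors at once.

**Lemma 5.** *Fix a sufficiently small $\tau$. There are $J(\tau)<\infty$ and $p(\tau)>0$ such that, for each $n$, $\mathbb R^d$ has a partition into at most $J(\tau)$ cells of probabilities $p_j\ge p(\tau)$ with the following properties. Write $j(x)$ for the cell of $x$, and $S_j=\mathbb E[XX^\top\mid j(X)=j]$.*

*(a) For all $0\preceq Q\preceq I_d/(\tau n)$, we have $\mathbb E|X^\top QX-\operatorname{tr}(QS_{j(X)})|\le e^{-1/\tau^4}$.*

*(b) Let $\tau n\le m\le n$, let $\Lambda\subset[-3,3]$ satisfy $2\le|\Lambda|\le e^{1/(2\tau)}$, and let $F:\mathbb R^d\to\mathbb R$ be convex and $\delta$-Lipschitz with $\delta\le1$. Put $\Xi(\eta)=\sum_{k=1}^m\eta_k^2S_{j(X_k)}$. With probability tending to one, uniformly in $m$, $\Lambda$ and $F$, each cell $j$ contains at most $2mp_j$ of $X_1,\dots,X_m$, and*

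$$\max_{\eta\in\Lambda^m}\left|F\Big(\sum_{k=1}^m\eta_kX_k\Big)-\mathbb E_g F(g_{\Xi(\eta)})\right|\le C\left(\delta m\sqrt{\log|\Lambda|}+\tau n\right).$$

Theorem 1 lets us apply this lemma with $\delta\to0$, and Lemma 4 evaluates the Gaussian average. The dual problem for the held-out points then becomes separable, with the quadratic term $c(X_k)\eta_k^2/2$ attached to point $k$. This gives our main result.

**Theorem 2.** *Under Assumptions 1–5, there are deterministic matrices $A_n\succeq0$, with $\operatorname{tr}A_n=O(1)$ and $\|A_n\|_{op}=O(\log(n)/n)$, such that*

$$X_{n+1}^\top\hat\beta-X_{n+1}^\top\hat\beta_{(n+1)}-\hat\eta_{n+1}\,X_{n+1}^\top A_nX_{n+1}\stackrel{\mathbb P}{\to}0 .\tag{4.1}$$

*In particular, with $e_{n+1}=Y_{n+1}-X_{n+1}^\top\hat\beta_{(n+1)}$,*

$$\hat r_{n+1}-\operatorname{prox}\big(c(X_{n+1})\ell\big)(e_{n+1})\stackrel{\mathbb P}{\to}0 .$$

## 5 Application to full conformal quantile regression

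### 5.1 Sub-Gaussian covariates

Theorem 2 shows that the conformal correction shifts the ordinary quantile estimate by $Uc(X_{n+1})$.

**Theorem 3.** *Let $\ell=\ell_\alpha$ with $\alpha\in(0,1)$, and suppose Assumptions 1–5 hold.*

*(a) With probability tending to one, $Y_{n+1}\in\hat C$ if and only if $Y_{n+1}\le X_{n+1}^\top\hat\beta_{(n+1)}+Uc(X_{n+1})$.*

*(b) Let $v=v_n$ be deterministic unit vectors with $\mathcal R(\beta+tv)=\mathcal R(\beta)$ for all $\beta$ and $t$. Then*

$$\mathbb E\left[v^\top X_{n+1}\big(\mathbf 1\{Y_{n+1}\in\hat C\}-(1-\alpha)\big)\mid\mathcal D\right]\stackrel{\mathbb P}{\to}0 .$$

*In particular, if there is an unpenalized intercept, then $\mathbb P(Y_{n+1}\in\hat C\mid\mathcal D)\stackrel{\mathbb P}{\to}1-\alpha$.*

Part (b) also gives nominal training-conditional coverage within any prespecified group of non-vanishing probability whose indicator is an unpenalized covariate.

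### 5.2 The elliptical model

In the elliptical model all the limits can be identified. The next theorem is Conjecture 2 of Gibbs and Candès (2025), who derived its equations heuristically. We do not need their symmetry, unimodality or convex concentration conditions. The normalization $\mathbb E\lambda^2=1$ only rescales the constants.

**Theorem 4.** *Let $X$ follow (3.2), with $d/n\to\gamma\in(0,1)$. Let $Y=\lambda W^\top\beta^*+\epsilon$, where $\beta^*$, the covariates and the errors are independent, and $\epsilon$ has a fixed bounded, positive, continuous density. Take $\ell=\ell_\alpha$ and $\mathcal R=0$. For an independent $\zeta\sim N(0,1)$, write*

$$e_\infty=\epsilon-b+\lambda N\zeta,\qquad\eta_\infty=\frac{e_\infty-\operatorname{prox}(\lambda^2c\,\ell_\alpha)(e_\infty)}{\lambda^2c}.$$

*The system*

$$c^2\,\mathbb E[\lambda^2\eta_\infty^2]=\gamma N^2,\qquad\mathbb P\big(-\lambda^2c\alpha\le e_\infty\le\lambda^2c(1-\alpha)\big)=\gamma,\qquad\mathbb E[\eta_\infty]=0\tag{5.1}$$

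*has a unique solution $(c_\infty,N_\infty,b_\infty)\in(0,\infty)^2\times\mathbb R$. The fitted intercept converges in probability to $b_\infty$, and the Euclidean error of the fitted slopes to $N_\infty$. At this solution, $e_{n+1}\stackrel{D}{\to}e_\infty$ and*

$$\hat\eta_{n+1}-\frac{e_{n+1}-\operatorname{prox}(\lambda_{n+1}^2c_\infty\ell_\alpha)(e_{n+1})}{\lambda_{n+1}^2c_\infty}\stackrel{\mathbb P}{\to}0 .$$

*Finally,*

$$\mathbb P(Y_{n+1}\in\hat C\mid\mathcal D)\stackrel{\mathbb P}{\to}1-\alpha,\qquad\mathbb P(Y_{n+1}\le X_{n+1}^\top\hat\beta_{(n+1)}\mid\mathcal D)\stackrel{\mathbb P}{\to}\mathbb P(e_\infty\le0).$$

The range of $\gamma$ cannot be enlarged, since the second equation in (5.1) has no solution when $\gamma\ge1$.

## A Notation

Constants $C$ do not depend on $n$, $\tau$ or the auxiliary parameters of a proof. We write "whp" for "with probability tending to one", and $\mathbf X$ for the matrix with rows $X_1,\dots,X_{n+1}$.

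Standard net arguments (Vershynin, 2018, Chapter 4) give $\mathbb P(\|X\|^2>Cn)\le e^{-n}$ and $\mathbb E\|\mathbf X\|_{op}^2\le Cn$, as well as $\|\mathbf X\|_{op}\le C\sqrt n$ whp. Hence whp, for all index sets $I$,

$$\operatorname{osc}\Big(\sum_{i\in I}\ell_i\Big)\le C\sqrt{|I|n}.\tag{A.1}$$

For $Q\succeq0$, diagonalization and the Paley–Zygmund inequality give

$$\mathbb E(X^\top QX)^2\le C(\operatorname{tr}Q)^2,\qquad\mathbb P(X^\top QX\ge\tfrac14\operatorname{tr}Q)\ge p_K>0.\tag{A.2}$$

In particular, $\pi\ge p_K$ and $\mathbb E\|X\|^4\le Cn^2$.

From Appendix C onward, $\mathcal R$ is restricted to $\mathbb B$. On the event in Assumption 4, $(\hat\beta,\hat\eta)$ still satisfies (3.1). Off that event we redefine it as a symmetrically chosen solution of the restricted problem.

Finally, let $\nu_n\to0$ be the sequence in Lemma 7, which does not depend on $\tau$. For each fixed small $\tau$, the three quantities

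$$e^{C/\tau^2}n^{-1/4},\qquad\nu_n^{1/4}/\tau^2,\qquad(19/\tau^2)^{J(\tau)}\nu_n/\tau^2\tag{A.3}$$

tend to zero, as does the failure probability in Lemma 5(b). By a diagonal argument, we fix a sequence $\tau_n\to0$, with $\tau_n\ge1/\log n$, along which all four still tend to zero.

## B Proofs for Section 3

*Proof of Lemma 1.* We first show that, for some $c_0>0$, whp

$$\|\mathbf X\beta\|_1\ge c_0n\|\beta\|\quad\text{for all }\beta.\tag{B.1}$$

In case (a), (A.2) and Hoeffding's inequality show that a fixed unit vector $u$ satisfies $\|\mathbf Xu\|_1\ge p_Kn/4$, except with probability $e^{-p_K^2n/2}$. Take a union bound over a net of small constant radius, which has size $e^{Cd}$. Together with $\|\mathbf X\|_{op}\le C\sqrt n$, this gives (B.1) if $\gamma_K$ is small. We also require $\gamma_K\le p_K$.

In case (b), we use the theorem of Tikhomirov (2016). Let a $k\times d$ matrix have i.i.d. entries from a fixed non-degenerate law, with $k/d$ bounded below by a constant greater than one. There are $u,v>0$ such that, for large $k$, the sum of this matrix and any deterministic matrix has smallest singular value at least $u\sqrt k$, except with probability $e^{-vk}$.

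Let $\gamma=\limsup d/n$. Choose $\lambda_0,\kappa>0$ so that $I_0=\{i:\lambda_i\ge\lambda_0\}$ has at least $(\gamma+2\kappa)n$ elements whp, and condition on the $\lambda_i$. Fix $I\subseteq I_0$ with $|I_0\setminus I|\le\kappa'n$, where $\kappa'\le\kappa$. Put $a=(1/\lambda_i)_{i\in I}$, and let $\mathbf W_I$ have rows $W_i$, $i\in I$.

Apply the theorem to $(w+ta,\mathbf W_I)$, where $w$ is an extra independent column. Evaluate at the vector $(b/t,\beta')$ and let $t\to\infty$. By Fatou's lemma, except with probability $e^{-v|I|}$,

$$\|ba+\mathbf W_I\beta'\|\ge u\sqrt{|I|}\,\|\beta'\|\quad\text{for all }b,\beta'.$$

We also have $\|a\|\ge\sqrt n/C$, $\|\mathbf W_{I_0}\|_{op}\le C\sqrt n$ whp, and $\lambda_i\ge\lambda_0$. It follows that $\sum_{i\in I}(X_i^\top\beta)^2\ge n\|\beta\|^2/C$. For small $\kappa'$, a union bound makes this simultaneous over $I$. Now form $I$ by deleting the $\lfloor\kappa'n\rfloor$ largest values of $|X_i^\top\beta|$. Each deleted value is at least $\|\beta\|/C$, which proves (B.1).

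Next, let $a_0=\min\{\ell(1),\ell(-1)\}$, so that $\ell(r)\ge a_0(|r|-1)$. Let $k_T$ count the indices with $|Y_i|>T$. Then

$$L_{\rm full}(\beta)-L_{\rm full}(0)\ge a_0\|\mathbf X\beta\|_1-2\sqrt{k_T}\,\|\mathbf X\beta\|-(2T+1)(n+1).$$

For large fixed $T$, whp the right side is positive outside a ball of constant radius. This gives Assumption 4.

For Assumption 5, fix $\kappa>0$. Suppose some $\beta\in\mathbb B$ has $d+2\kappa n$ residuals of size at most $t$. On the event $\|\mathbf X\|_{op}\le C\sqrt n$, the nearest point of a $t$-net of $\mathbb B$ then has $d+\kappa n$ residuals of size at most $C_\kappa t$. Given $\mathbf X$, the density bound limits the probability of this to

$$2^{n+1}(3B/t)^d(C_\kappa't)^{d+\kappa n},$$

which vanishes for small fixed $t$. By exchangeability, the left side in Assumption 5 is at most $\limsup d/n$. This is less than $\pi$ in case (a).

In case (b), $\pi=1$. Indeed, let $Q'$ be the slope block of $0\preceq Q\preceq I_d$. Then $\|Q^{1/2}X\|\ge\lambda(W^\top Q'W)^{1/2}-1$. The form $W^\top Q'W$ has mean $\operatorname{tr}Q'\ge\operatorname{tr}Q-1$ and variance at most $C\operatorname{tr}Q'$. ∎

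## C Proofs for Section 4.1

### C.1 Proof of Lemma 2

We use Theorem 2.2 of Bellec and Zhang (2021). If $h:\mathbb R^d\to\mathbb R^d$ is Lipschitz and $\nabla h$ has columns $\nabla h_i$, then

$$\operatorname{Var}(\operatorname{div}h(Z))\le\mathbb E\operatorname{tr}\big((\nabla h(Z))^2\big)+\mathbb E\|\nabla h(Z)Z\|^2 .$$

Let $H=\tau n\nabla\beta_L(\sigma Z)$, so that $0\preceq H\preceq I_d$. Taking $h(z)=(\tau n/\sigma)M\beta_L(\sigma z)$ gives $\operatorname{Var}(\operatorname{tr}(MH))\le2\|M\|_F^2$ for every matrix $M$. Thus the covariance operator $\mathcal C$ of $H$ has norm at most 2. Its trace is at most $d$, so its Hilbert–Schmidt norm is at most $\sqrt{2d}$.

Let $\mathcal T$ be the second moment operator of $XX^\top$. If $X'$ is an independent copy of $X$, then

$$\|\mathcal T\|_{HS}^2=\mathbb E(X^\top X')^4\le Cn^2.\tag{C.1}$$

Therefore $\mathbb E_X\operatorname{Var}_Z(X^\top HX)=\operatorname{tr}(\mathcal C\mathcal T)\le Cn^{3/2}$.

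For a deterministic vector $a$, a change of measure and the Cauchy–Schwarz inequality give $\mathbb E|q(Z+a)|\le e^{\|a\|^2/2}(\mathbb Eq(Z)^2)^{1/2}$. Apply this with $a=sX/\sigma$. If $|s|\le3$ and $\|X\|^2\le Cn$, then

$$\mathbb E_Z\left|X^\top\nabla\beta_L(\sigma Z+sX)X-X^\top A_LX\right|\le\frac{e^{C/\tau^2}}{\tau n}\operatorname{Var}_Z(X^\top HX)^{1/2}.$$

Integrate over $s\in[-3,3]$ and then over $X$. On the event $\|X\|^2>Cn$, the supremum in the lemma is at most $3\|X\|^2/(\tau n)$, whose contribution is at most $Ce^{-n/2}/\tau$. ∎

### C.2 Proof of Lemma 3

Add the loss of a fresh point $(X,Y)$ to both perturbed objectives, and let $I^+$ be $I$ together with this point. Write the first objective as $O=H+\sum_{I^+}\ell_i$, with minimizer $\beta^+$ and residuals $r_i$. Choose $\eta$ of minimal norm subject to $\eta_i\in\partial\ell(r_i)$ and $\sum_{I^+}\eta_iX_i\in\partial H(\beta^+)$. Use primes for the second objective. Convexity of $H$ gives

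$$O(\beta'^+)-O(\beta^+)\ge\sum_{i\in I^+}\big[\ell(r_i')-\ell(r_i)-\eta_i(r_i'-r_i)\big].$$

Adding the same inequality with the roles reversed proves (2.1). Its terms are non-negative and exchangeable, and their sum is $o_{\mathbb P}(|I|)$. So at the fresh point,

$$(\eta-\eta')(r-r')\stackrel{\mathbb P}{\to}0.\tag{C.2}$$

Put $p=X^\top\beta_L(\sigma Z)$ and $q=X^\top A_LX$, and define $p',q'$ likewise. The variables $p,p',q$ are tight. Since $\beta^+=\beta_L(\sigma Z+\eta X)$, Lemma 2 gives

$$r+q\eta=Y-p+o_{\mathbb P}(1),\qquad r'+q'\eta'=Y-p'+o_{\mathbb P}(1).\tag{C.3}$$

Parametrize the graph of $\partial\ell$ as $(r(s),\eta(s))$ with $r(s)+\eta(s)=s$. Both functions are non-decreasing, 1-Lipschitz and zero at the origin. Call $s_0$ a *corner* if neither function is constant on any neighbourhood of $s_0$.

The supports of the measures $dr$ and $d\eta$ are closed and cover $\mathbb R$. Both meet $(0,\infty)$, because $\eta$ is bounded and $\eta(s)>0$ for $s>0$. By connectedness, there is a corner with $\eta(s_0)>0$. In the same way, there is one with $\eta(s_0)<0$.

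Fix either corner, and set $y_0=p+r(s_0)+q\eta(s_0)$ and $y_0'=p'+r(s_0)+q'\eta(s_0)$. We claim that $y_0-y_0'\stackrel{\mathbb P}{\to}0$.

Suppose that $y_0'>y_0+3\delta$ with probability bounded below along a subsequence. The other sign is symmetric. The variable $y_0$ is tight, and $Y$ is independent of $(y_0,y_0')$ given $X$. By Assumption 3, with probability bounded below we also have $Y\in[y_0+\delta,y_0+2\delta]$. On this event the ratios

$$\frac{Y-y_0}{1+q}\qquad\text{and}\qquad\frac{y_0'-Y}{1+q'}$$

are positive and bounded away from zero in probability. For the second ratio, combine $y_0'-Y\ge\delta$ with $|y_0'-Y|\ge q'|\eta(s_0)|-O_{\mathbb P}(1)$.

The map $s\mapsto r(s)+q\eta(s)$ is non-decreasing and $(1+q)$-Lipschitz, and likewise for $q'$. By (C.3), there is $\delta'>0$ such that $r+\eta\ge s_0+\delta'$ and $r'+\eta'\le s_0-\delta'$ with probability bounded below. Since $s_0$ is a corner, this contradicts (C.2) and proves the claim.

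The two corners have different values of $\eta(s_0)$, so $p-p'$ and $q-q'$ both vanish in probability. By (A.2), the first fact gives $\|\beta_L(\sigma Z)-\beta_{L'}(\sigma'Z')\|\stackrel{\mathbb P}{\to}0$. The second gives $\operatorname{tr}A_{L'}=O_{\mathbb P}(1)$. Hence $\mathbb E_X(q-q')^2=O_{\mathbb P}(1)$, and so $\mathbb E_X|q-q'|\stackrel{\mathbb P}{\to}0$. ∎

### C.3 Proof of Lemma 4

Write $\hat A=A_{L_{\rm train}}$. Lemma 7(b) gives $\operatorname{Var}(\operatorname{tr}\hat A)\to0$.

Suppose that $\operatorname{tr}A_n\to\infty$ along a subsequence. Since $\hat A\preceq I_d$, the variable $q=X_{n+1}^\top\hat AX_{n+1}$ satisfies $\liminf\mathbb P(q>T)\ge\pi$ for each $T$. Let $(r,\eta)$ be the residual and dual variable of point $n+1$ in the perturbed version of $L_{\rm full}$. The perturbation has oscillation $O_{\mathbb P}(\tau n)$. As in (C.2) and (C.3),

$$(\hat\eta_{n+1}-\eta)(\hat r_{n+1}-r)\stackrel{\mathbb P}{\to}0,\qquad|r|+q|\eta|=O_{\mathbb P}(1).$$

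Fix $t>0$. Every subgradient of $\ell$ at a point of size at least $t/2$ has size at least some $\kappa>0$. Thus $|\eta|\le\kappa/2$ forces $|r|\le t/2$. If also $|\hat r_{n+1}|>t$, the product above is at least $\kappa t/4$. Letting $T\to\infty$ gives $\limsup\mathbb P(|\hat r_{n+1}|\le t)\ge\pi$ for every $t$, contrary to Assumption 5. So $\operatorname{tr}A_n=O(1)$.

For the last claim, define

$$G^\tau(\theta)=\mathbb E_Z\max_\beta\left\{(\theta+\sigma Z)^\top\beta-L_0(\beta)-\frac{\tau n}2\|\beta\|^2\right\}.$$

Then $|G^\tau-G_0|\le C\tau n=o(m)$. Gaussian integration by parts gives

$$\mathbb E[G^\tau(g_\Xi)-G^\tau(0)]=\frac12\int_0^1\mathbb E\operatorname{tr}(\Xi A^{(s)})\,ds,$$

where $A^{(s)}=A_L$ for $L(\beta)=L_0(\beta)-\sqrt s\,g_\Xi^\top\beta$.

Since $\Xi\preceq18mI_d$, (A.1) shows that this objective is a neighbour of $L_{\rm train}$, with $I=\{1,\dots,n+1-m\}$. By Lemma 3, $\mathbb E_X|X^\top(A^{(s)}-\hat A)X|\stackrel{\mathbb P}{\to}0$. This variable is at most $\operatorname{tr}A^{(s)}+\operatorname{tr}\hat A$. Both traces are tight and have vanishing variance by Lemma 7(b), so they are bounded in $L^2$.

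The convergence therefore holds in mean. It holds along every sequence of choices of $(s,w)$, and hence uniformly. To finish, note that

$$|\operatorname{tr}(\Xi(A^{(s)}-\hat A))|\le18m\,\mathbb E_X|X^\top(A^{(s)}-\hat A)X|.\qquad∎$$

## D Proofs for Section 4.2

*Proof of Theorem 1.* Choose integers $m$ and $M$ with $s_n+\tau n\ll m\ll n$ and $\sqrt{mn}\ll M\ll n$. Split the data into consecutive blocks $I_1,I_2,I_3$ of sizes $n+1-M-m$, $M$ and $m$. Let $L_1$ and $L_{12}$ be the penalized objectives on $I_1$ and $I_1\cup I_2$. Put $\tilde\beta=\beta_{L_1}(\sigma Z)$. Each perturbed objective below uses a fresh Gaussian vector. Fix $\rho\in(0,1)$.

*Step 1: marking well-predicted points.* By Assumption 3 and Chebyshev's inequality, there are $T$ and $f_0>0$, independent of $\rho$, such that

$$\mathcal G=\{x:|x^\top\tilde\beta|\le T,\ f(y\mid x)\ge f_0\text{ for all }|y|\le T+1\}$$

has probability at least $1-p_K/2$ given $\tilde\beta$, for all large $n$. Mark each $k\in I_3$ independently with probability

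$$\mathbf 1\{X_k\in\mathcal G,\ |Y_k-X_k^\top\tilde\beta|\le\rho\}\,\frac{f_0}{f(Y_k\mid X_k)}.$$

This is the minorization device familiar from Nummelin splitting. The marked set $\mathcal J$ satisfies $f_0\rho m/2\le|\mathcal J|\le3f_0\rho m$ whp. Let $\mathcal F$ be generated by the Gaussian vectors, the marks and all the unmarked data. Given $\mathcal F$, the marked covariates are i.i.d. from the law of $X$ conditioned on $\mathcal G$.

*Step 2: deleting the marked points is cheap.* Put $L_-=L_{\rm full}-\sum_{k\in\mathcal J}\ell_k$. By (A.1), the objectives $L_{\rm train}$, $L_1$ and $L_{12}$ are neighbours, with $I=I_1$. The marks do not depend on block $I_2$. So $L_{12}$ and $L_-$ are neighbours, with $I=I_2$.

By Lemmas 3 and 4, the perturbed minimizer $\beta_-$ of $L_-$ satisfies $\|\beta_--\tilde\beta\|\stackrel{\mathbb P}{\to}0$. It is $\mathcal F$-measurable, so whp

$$\min L_{\rm full}\le L_{\rm full}(\beta_-)\le\min L_-+C\tau n+\sum_{k\in\mathcal J}\big(\rho+|X_k^\top(\beta_--\tilde\beta)|\big)\le\min L_-+2\rho|\mathcal J|.$$

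Consequently, whp every $\beta$ with $L_{\rm full}(\beta)\le\min L_{\rm full}+s_n$ satisfies

$$\beta\in\mathcal K:=\{L_-\le\min L_-+3\rho|\mathcal J|\},\qquad\frac1{|\mathcal J|}\sum_{k\in\mathcal J}\ell_k(\beta)\le3\rho.\tag{D.1}$$

The set $\mathcal K$ is $\mathcal F$-measurable.

*Step 3: the width of $\mathcal K$.* Let $A_-$ be the matrix $A_{L_-}$ at the noise level $\sigma'=\rho\sqrt m$. At this level $L_-$ is still a neighbour of $L_{12}$. Lemmas 3 and 4 give $\operatorname{tr}A_-\le C$ whp.

The function $\phi(t)=\mathbb E_Z\max_\beta\{tZ^\top\beta-L_-(\beta)-\tau n\|\beta\|^2/2\}$ is convex. Hence

$$\phi(\sigma')-\phi(0)\le\sigma'\phi'(\sigma')=\sigma'^2\operatorname{tr}A_-.$$

Write $w(\mathcal K)=\mathbb E_Z\sup_{\beta\in\mathcal K}Z^\top\beta$. Restricting the maximum to $\mathcal K$ shows that the left side is at least $\sigma'w(\mathcal K)-3\rho|\mathcal J|-C\tau n$. Thus $w(\mathcal K)\le C\rho\sqrt m$ whp.

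*Step 4: the marked points act as a holdout set.* This step follows the small-ball method of Mendelson (2015). We use Talagrand's comparison inequality (Vershynin, 2018, Section 8.6). It states that a centred vector $\xi$ with sub-Gaussian constant $K'$ satisfies $\mathbb E\sup_{u\in S}|\xi^\top u|\le CK'(w(S)+\sup_{u\in S}\|u\|)$.

Let $\psi(u)=\min\{|u|,1\}$. Apply symmetrization, the contraction principle and this comparison inequality, conditionally on $\mathcal F$. They show that

$$\sup_{\beta\in\mathcal K}\Big|\frac1{|\mathcal J|}\sum_{k\in\mathcal J}\psi(X_k^\top(\beta-\tilde\beta))-\mathbb E_X\big[\psi(X^\top(\beta-\tilde\beta))\mid X\in\mathcal G\big]\Big|$$

has conditional mean at most $C(w(\mathcal K)+B)/\sqrt{|\mathcal J|}$. This is at most $C\sqrt\rho$ whp.

Under (D.1), the empirical average in this display is at most

$$\omega(\rho):=\rho+\inf_{t>0}\Big\{t+\frac{3\rho}{\min\{\ell(t),\ell(-t)\}}\Big\},$$

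which vanishes as $\rho\to0$. By (A.2), the population average is at least $(p_K/2)\psi(\|\beta-\tilde\beta\|/2)$. So with probability at least $1-\rho^{1/4}-o(1)$, all near-minimizers satisfy

$$\frac{p_K}2\,\psi(\|\beta-\tilde\beta\|/2)\le\omega(\rho)+C\rho^{1/4}.$$

Letting $\rho\to0$ proves the first claim for the restricted problem.

*Step 5: removing the restriction.* Whp, $\hat\beta$ is at distance at least one from the boundary of $\mathbb B$. An unrestricted sublevel set is convex, contains $\hat\beta$, and meets $\mathbb B$ in a set of vanishing diameter. It therefore lies inside $\mathbb B$.

By (A.1), the restricted minimizers of $L_{\rm train}$ are near-minimizers of $L_{\rm full}$. They are thus close to $\hat\beta$ and interior to $\mathbb B$. By convexity, they are exactly the unrestricted minimizers. ∎

## E Proofs for Section 4.3

### E.1 Proof of Lemma 5

Here $\tau$ is fixed, and $o(1)$ terms may depend on it. Write $\omega=e^{-1/\tau^4}$.

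*Part (a).* Let $M_1,M_2,\dots$ be orthonormal eigenmatrices of $\mathcal T$, in decreasing order of eigenvalue. By (C.1), the $k$th eigenvalue is at most $Cn/\sqrt k$. Each admissible $Q$ has $\|Q\|_F^2\le C/(\tau^2n)$. Hence

$$\mathbb E\Big(X^\top QX-\sum_{i\le k}\langle Q,M_i\rangle X^\top M_iX\Big)^2\le\frac C{\tau^2\sqrt k}.$$

Choose $k=k(\tau)$ so that this is at most $(\omega/8)^2$.

The variables $X^\top M_iX/\sqrt n$, $i\le k$, have bounded second moments, and their coefficients in the sum are at most $C/\tau$. Partition their joint range into small cubes inside a large box, together with the complement of the box. Then merge every cell of probability below a sufficiently small $p(\tau)$ into the most probable cell. These choices can be made independently of $n$, so that each $X^\top QX$ is within $\omega/2$ in $L^1$ of a function of the cell. It is then within $\omega$ of its conditional expectation $\operatorname{tr}(QS_{j(X)})$.

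*Part (b).* The bound on the cell counts follows from Chebyshev's inequality. Note that $S_j\preceq I_d/p(\tau)$, and that $\operatorname{tr}S_j\le Cn$ for large $n$.

We use Lindeberg replacement (see Chatterjee, 2006), carried out along each sample path so that a union bound is possible. The conjugate $F^*$ has its domain in the ball of radius $\delta$. Define

$$\Psi(v,\Xi)=\mathbb E\max_u\Big\{(v+g_\Xi+\sigma Z)^\top u-F^*(u)-\frac{\tau n}2\|u\|^2\Big\}.$$

Then $|\Psi(v,\Xi)-\mathbb EF(v+g_\Xi)|\le C\tau n$.

The derivatives $\nabla\Psi$ and $\nabla^2\Psi$ in $v$ are averages under $N(v,\sigma^2I_d+\Xi)$. The first averages vectors of norm at most $\delta$, and the second averages matrices between $0$ and $I_d/(\tau n)$. Adding $sS_j$ to $\Xi$, with $0\le s\le9$, changes this Gaussian law by at most $C\|S_j\|_F/\sigma^2=O(n^{-1/2})$ in total variation, by Pinsker's inequality. Therefore

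$$\text{such an addition changes }\nabla\Psi\text{ by }O(n^{-1/2})\text{ and }\nabla^2\Psi\text{ by }O(n^{-3/2})\text{ in norm}.\tag{E.1}$$

The covariance $\Xi(\eta)$ depends on the cells of all $m$ points, so we guess it in advance. The vector with entries $\sum_{k:j(X_k)=j}\eta_k^2$ has at most $(m+1)^{J(\tau)|\Lambda|}$ possible values. Fix $\eta\in\Lambda^m$ and one such value $(a_j)$. Set

$$v_k=\sum_{i\le k}\eta_iX_i,\qquad\Xi_k=\sum_j\Big(a_j-\sum_{i\le k:\,j(X_i)=j}\eta_i^2\Big)_+S_j.$$

Let $b_k$ and $Q_k$ be the gradient and Hessian of $\Psi$ at $(v_{k-1},\Xi_{k-1})$. They depend only on $X_1,\dots,X_{k-1}$. Let $E_k$ be the event that $\|X_k\|^2\le Cn$ and $\Xi_{k-1}=\Xi_k+\eta_k^2S_{j(X_k)}$. On $E_k$, write

$$\Psi(v_k,\Xi_k)-\Psi(v_{k-1},\Xi_{k-1})=\eta_kX_k^\top b_k+\Delta_k+\Delta_k',\tag{E.2}$$

where $\Delta_k=\frac12\eta_k^2\big(X_k^\top Q_kX_k-\operatorname{tr}(Q_kS_{j(X_k)})\big)$. Off $E_k$, set $\Delta_k=\Delta_k'=0$.

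We have $|\Delta_k|\le C/\tau$. By part (a), the conditional mean of $|\Delta_k|$ given the past is at most $5\omega$.

We claim that $|\Delta_k'|$ is bounded by a constant depending on $\tau$ and has conditional mean $o(1)$. Split the left side of (E.2) at $\Psi(v_{k-1},\Xi_k)$.

- Given the past, $\Xi_k$ has at most $J(\tau)$ possible values. For each, apply Lemma 2 to $L(u)=F^*(u)-(v_{k-1}+g_{\Xi_k})^\top u$, integrate over $t$, and average over $g_{\Xi_k}$. This shows that the second-order Taylor expansion of $\Psi(v_k,\Xi_k)$ about $v_{k-1}$ has conditional mean absolute error $o(1)$. On $E_k$ the error is at most $C/\tau$.
- By (E.1), replacing the Taylor coefficients by $b_k$ and $Q_k$ adds an error that is bounded on $E_k$ and has conditional mean absolute value $o(1)$.
- Gaussian integration by parts and (E.1) give $\Psi(v_{k-1},\Xi_{k-1})-\Psi(v_{k-1},\Xi_k)=\frac12\eta_k^2\operatorname{tr}(Q_kS_{j(X_k)})+o(1)$.

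This proves the claim. For small $\tau$ and large $n$, it follows that

$$\mathbb E\big[e^{(|\Delta_k|+|\Delta_k'|)/\tau^2}\mid X_1,\dots,X_{k-1}\big]\le1+5\omega\tau^{-2}e^{C/\tau^3}+o(1)\le2 .$$

Thus $\sum_k(|\Delta_k|+|\Delta_k'|)\le\tau m$, except with probability $2^me^{-m/\tau}$. In the same way, Assumption 2 gives $\sum_k(X_k^\top b_k)^2\le4K^2\delta^2m\log|\Lambda|$, except with probability $2^m|\Lambda|^{-4m}$.

Both bounds survive a union over the $|\Lambda|^m$ vectors $\eta$ and the polynomially many guesses. Whp all $\|X_k\|^2\le Cn$. For the correct guess, every $E_k$ then holds, $\Xi_0=\Xi(\eta)$ and $\Xi_m=0$. Summing (E.2) and applying the Cauchy–Schwarz inequality completes the proof. ∎

### E.2 Proof of Theorem 2

The bounds on $A_n$ follow from Lemma 4 and $\tau\ge1/\log n$.

Take $m=\lceil\sqrt\tau\,n\rceil$. In this proof, $k$ ranges over the last $m$ observations, which include the test point. Write $c_k=c(X_k)$, and note that $\sum_kc_k=O_{\mathbb P}(m)$. Let $\bar\beta$ be the minimizer of $L_0$ of smallest norm. With $s=n(m/n)^{1/4}$, define

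$$\mathcal K_0=\{L_0\le\min L_0+s\},\qquad F(v)=\max_{\beta\in\mathcal K_0}\{v^\top(\beta-\bar\beta)-L_0(\beta)+L_0(\bar\beta)\}.$$

We have $\sqrt{mn}\ll s\ll n$. By (A.1), whp $\mathcal K_0$ contains $\hat\beta$ and $\hat\beta_{(n+1)}$ and lies in $\{L_{\rm full}\le\min L_{\rm full}+2s\}$. By Theorem 1, there is $\delta_n\to0$ such that $\mathcal K_0$ has diameter at most $\delta_n$ whp. The function $F$ is then $\delta_n$-Lipschitz, and it is independent of the last $m$ observations.

Put $\Phi(\eta)=F(\sum_k\eta_kX_k)$ and $q(\eta)=\frac12\sum_kc_k\eta_k^2$. We will show that

$$\sup_{\eta\in[-2,2]^m}|\Phi(\eta)-q(\eta)|=o_{\mathbb P}(m).\tag{E.3}$$

*Step 1: Gaussian averages.* Let $\mathcal S=\{\sum_ja_jS_j:0\le a_j\le18mp_j\}$. Every matrix in $\mathcal S$ has the form in Lemma 4. Rounding each $a_j$ down to a multiple of $\tau^2np_j$ changes $\Xi$ by a matrix between $0$ and $\tau^2nI_d$. It therefore changes $\Gamma(\Xi)$ by at most $B\tau\sqrt{nd}\le C\tau n$.

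There are at most $(19/\tau^2)^{J(\tau)}$ rounded matrices. For each of them, Lemma 7(a) gives $\operatorname{Var}\Gamma(\Xi)\le4\nu_nn^2$. By Chebyshev's inequality, (A.3) and Lemma 4,

$$\sup_{\Xi\in\mathcal S}\left|\Gamma(\Xi)-\tfrac12\operatorname{tr}(A_n\Xi)\right|=o_{\mathbb P}(m).$$

Next, $F(v)=G_0(v)-G_0(0)-v^\top\bar\beta$ whenever $\|v\|\le s/(2B)$, and the two sides always differ by at most $2B\|v\|$. Since $\Xi\preceq18mI_d$ and $s\gg\sqrt{mn}$, Gaussian concentration gives $\mathbb E_gF(g_\Xi)=\Gamma(\Xi)+o(1)$, uniformly on $\mathcal S$.

*Step 2: a grid.* Fix an integer $l\ge1$, and let $\Lambda=l^{-1}\mathbb Z\cap[-3,3]$. By Lemma 5(a), $\operatorname{tr}(A_n\Xi(\eta))=2q(\eta)+o_{\mathbb P}(m)$ uniformly in $\eta$. By Lemma 5(b), whp $\Xi(\eta)\in\mathcal S$ for every $\eta\in\Lambda^m$. Combining Lemma 5(b) with Step 1 gives

$$\max_{\eta\in\Lambda^m}|\Phi(\eta)-q(\eta)|=o_{\mathbb P}(m).$$

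*Step 3: the cube.* Round the coordinates of $\eta\in[-3,3]^m$ to adjacent grid points at random, preserving their means. By convexity,

$$\Phi(\eta)\le q(\eta)+l^{-2}\sum_kc_k+o_{\mathbb P}(m),$$

uniformly in $\eta$. If $\eta\in[-2,2]^m$ has nearest grid point $\eta^0$, it follows that

$$\Phi(\eta)\ge2\Phi(\eta^0)-\Phi(2\eta^0-\eta)\ge q(\eta)-2l^{-2}\sum_kc_k-o_{\mathbb P}(m).$$

Letting $l\to\infty$ proves (E.3).

*Step 4: the exact dual solution.* By (3.1), $\sum_k\hat\eta_kX_k\in\partial L_0(\hat\beta)$. So whp the numbers $f_k=X_k^\top(\hat\beta-\bar\beta)$ form a subgradient of $\Phi$ at $\hat\eta=(\hat\eta_k)\in[-1,1]^m$. Let $\xi_k=\operatorname{sign}(f_k-c_k\hat\eta_k)$, and fix $h\in(0,1)$. By (E.3),

$$h\sum_k\xi_kf_k\le\Phi(\hat\eta+h\xi)-\Phi(\hat\eta)\le h\sum_k\xi_kc_k\hat\eta_k+\frac{h^2}2\sum_kc_k+o_{\mathbb P}(m).$$

Divide by $hm$ and let $h\to0$. This gives $m^{-1}\sum_k|f_k-c_k\hat\eta_k|\stackrel{\mathbb P}{\to}0$. The terms are exchangeable, so

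$$X_{n+1}^\top(\hat\beta-\bar\beta)-c(X_{n+1})\hat\eta_{n+1}\stackrel{\mathbb P}{\to}0.\tag{E.4}$$

The vector $\bar\beta-\hat\beta_{(n+1)}$ is independent of $X_{n+1}$ and has vanishing norm, which yields (4.1).

Finally, write $c=c(X_{n+1})$. Then $\hat r_{n+1}=\operatorname{prox}(c\ell)(\hat r_{n+1}+c\hat\eta_{n+1})$. By (4.1) the argument equals $e_{n+1}+o_{\mathbb P}(1)$, and proximal maps are 1-Lipschitz. ∎

## F Proofs for Section 5

We keep $m$ and $\bar\beta$ from Appendix E.2. The next lemma converts identities for the fitted sample into statements about the test point.

**Lemma 6.** *Let $\xi_i=h_n(X_i,Y_i,\hat r_i,\hat\eta_i)$ and $\bar\xi_i=\bar h_n(X_i,Y_i,\bar\beta)$ for deterministic functions $h_n,\bar h_n$. Suppose that $\xi_{n+1}$ and $\bar\xi_{n+1}$ are bounded in $L^2$, and that $\xi_{n+1}-\bar\xi_{n+1}\stackrel{\mathbb P}{\to}0$. Then*

$$\frac1{n+1}\sum_{i=1}^{n+1}\xi_i-\mathbb E[\xi_{n+1}\mid\mathcal D]\stackrel{\mathbb P}{\to}0.$$

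*Proof.* By exchangeability, the average of all the $\xi_i$ is within $O_{\mathbb P}(m^{-1/2})$ of the average of the last $m$. Since $\mathbb E|\xi_{n+1}-\bar\xi_{n+1}|\to0$, we may replace these last terms by the $\bar\xi_i$. They are i.i.d. given $\bar\beta$, so their average is $\mathbb E[\bar\xi_{n+1}\mid\bar\beta]+o_{\mathbb P}(1)$. Finally, $\mathbb E[\bar\xi_{n+1}\mid\bar\beta]=\mathbb E[\bar\xi_{n+1}\mid\mathcal D]=\mathbb E[\xi_{n+1}\mid\mathcal D]+o_{\mathbb P}(1)$. ∎

### F.1 Proof of Theorem 3

Drop the index $n+1$. By Theorem 2, $e=\hat r+c\hat\eta+o_{\mathbb P}(1)$.

If $\hat\eta<U$, then $\hat\eta<1-\alpha$. This forces $\hat r\le0$, so $e\le cU+o_{\mathbb P}(1)$. If $\hat\eta\ge U$, then $\hat r\ge0$, so $e\ge cU+o_{\mathbb P}(1)$. Given $(\mathcal D,X,U)$, the variable $e$ has a bounded density. This proves (a).

Let $\varphi_c(e)$ be the projection of $e/c$ onto $[-\alpha,1-\alpha]$, with $e/0=\pm\infty$ according to the sign of $e$. Integrating (a) over $U$ gives

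$$\mathbb E|\hat\eta-\varphi_c(e)|\to0.\tag{F.1}$$

By (E.4), the same argument applies with $\bar e=Y-X^\top\bar\beta$ in place of $e$.

For (b), the invariance of $\mathcal R$ and (3.1) give $\sum_i\hat\eta_iv^\top X_i=0$ whp. Apply Lemma 6 with $\xi=\hat\eta\,v^\top X$ and $\bar\xi=\varphi_c(\bar e)\,v^\top X$. It yields $\mathbb E[\hat\eta\,v^\top X\mid\mathcal D]\stackrel{\mathbb P}{\to}0$. This is (b), because $\mathbb E_U\mathbf 1\{\hat\eta<U\}=1-\alpha-\hat\eta$. ∎

### F.2 Proof of Theorem 4

Condition on $\beta^*$ and translate the slopes, so that $\beta^*=0$ and $Y=\epsilon$. Assumptions 1–3 hold, and Lemma 1(b) gives Assumptions 4 and 5.

Let $c_n$ be the trace of the slope block of $A_n$. Since $\|A_n\|_F\to0$, computing a conditional variance given $\lambda$ shows that $c(X)=\lambda^2c_n+o_{\mathbb P}(1)$.

*Step 1: no slope is large.* Suppose that along a subsequence, with probability at least $\kappa$, some slope of $\hat\beta$ has size at least $\delta$. Fix an integer $l>4B^2/\delta^2$. For a set $S$ of $\lfloor(d-1)/l\rfloor$ slope coordinates, let

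$$D_S=\min\Big\{L_{\rm full}(\beta):\beta\in\mathbb B,\ \max_{j\in S}|\beta_j|\ge\delta\Big\}-\min_{\mathbb B}L_{\rm full}.$$

The law of $D_S$ does not depend on $S$. For large $d$, at most $2l$ such sets cover all the slopes, so $\mathbb P(D_S=0)\ge\kappa/(2l)$. Lemma 7(a) gives $\operatorname{Var}D_S=o(n^2)$, and therefore $D_S=o_{\mathbb P}(n)$.

Apply this to $l$ disjoint sets. By Theorem 1, whp $\hat\beta$ has a slope of size at least $\delta/2$ in each of them. This contradicts $\|\hat\beta\|\le B$. So the largest slope of $\hat\beta$, and hence of $\hat\beta_{(n+1)}$, vanishes in probability.

*Step 2: the limiting equations.* Let $b_n$ and $N_n$ be the intercept and the norm of the slopes of $\hat\beta_{(n+1)}$. The triples $(c_n,N_n,b_n)$ are tight. Let $(c,N,b)$ be a subsequential limit in distribution.

By Step 1 and Lindeberg's theorem, the conditional law of $(\lambda_{n+1},\epsilon_{n+1},e_{n+1})$ given $\mathcal D$ converges, jointly with these triples, to the law of $(\lambda,\epsilon,e_\infty)$. Write $r_\infty=\operatorname{prox}(\lambda^2c\ell_\alpha)(e_\infty)$. Expectations below are conditional on $(c,N,b)$. We pass from sample averages to these expectations using Lemma 6, Theorem 2 and (F.1).

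By (B.1), $\mathbf X$ has full column rank whp. Some minimizer of the linear program then has $d$ zero residuals. By Theorem 1, its residual vector is within $o_{\mathbb P}(\sqrt n)$ of $\hat r$. Hence $\mathbb Eh(r_\infty)\ge\gamma$ for every Lipschitz $h:\mathbb R\to[0,1]$ with $h(0)=1$, and so $\mathbb P(r_\infty=0)\ge\gamma$. Since $e_\infty$ has a density, this forces $c>0$.

Almost surely, at most $d$ residuals vanish, because $\epsilon$ has a density. So at most $d$ dual variables lie in $(-\alpha,1-\alpha)$. Hence $\mathbb Eh(\eta_\infty)\le\gamma$ for every continuous $h:[-\alpha,1-\alpha]\to[0,1]$ that vanishes at both endpoints. Together, the two bounds give the second equation of (5.1).

The identity $\sum_i\hat\eta_i=0$ gives the third equation.

For the first equation, use $\sum_i\hat\eta_i(Y_i-\hat r_i)=\sum_i\hat\eta_iX_i^\top\hat\beta=0$. The terms are bounded in $L^2$, since $\mathbb E\|\mathbf X\hat\beta\|^2\le Cn$. In the limit,

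$$\mathbb E\big[\eta_\infty(b-\lambda N\zeta+\lambda^2c\,\eta_\infty)\big]=0 .$$

Gaussian integration by parts and the second equation give

$$\mathbb E[\lambda\zeta\eta_\infty]=\gamma N/c.\tag{F.2}$$

Substituting yields $c^2\mathbb E[\lambda^2\eta_\infty^2]=\gamma N^2$. In particular, $N>0$.

*Step 3: uniqueness.* We use a convex–concave potential of the kind that arises from Gaussian comparison arguments (see Bai et al., 2021). Let

$$M(e;a)=\min_r\Big\{\ell_\alpha(r)+\frac{(e-r)^2}{2a}\Big\}=\max_{-\alpha\le\eta\le1-\alpha}\Big\{\eta e-\frac{a\eta^2}2\Big\}.$$

For $N,s>0$, define

$$P(b,N;s)=\mathbb E\big[M(\epsilon-b+\lambda N\zeta;\lambda^2N/s)-\ell_\alpha(\epsilon)\big]-\frac{\gamma Ns}2 .$$

The two forms of $M$ show that $P$ is concave in $s$ and convex in $(b,N)$. With $c=N/s$, its partial derivatives in $b$, $N$ and $s$ are

$$-\mathbb E[\eta_\infty],\qquad\mathbb E[\lambda\zeta\eta_\infty]-\frac{\mathbb E[\lambda^2\eta_\infty^2]}{2s}-\frac{\gamma s}2,\qquad\frac{N\,\mathbb E[\lambda^2\eta_\infty^2]}{2s^2}-\frac{\gamma N}2 .$$

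By (F.2), every solution of (5.1) gives a saddle point.

Suppose that $(b,N;s)$ and $(b',N';s')$ both arise in this way. Then $(b',N';s)$ is also a saddle point, so $P(\cdot,\cdot;s)$ is constant on the segment from $(b,N)$ to $(b',N')$. Its convex integrand is therefore almost surely affine there. This implies that the unique maximizing $\eta$ is the same at both ends.

When this maximizer is interior, we obtain $(\epsilon-b)/N=(\epsilon-b')/N'$. That event has probability $\gamma>0$ and $\epsilon$ has no atoms, so $(b,N)=(b',N')$. The probability in the second equation of (5.1) is strictly increasing in $c$, so $c$ is also unique.

Thus $(c_n,N_n,b_n)\stackrel{\mathbb P}{\to}(c_\infty,N_\infty,b_\infty)$. The formula for $\hat\eta_{n+1}$ now follows from (F.1). The limit law of $e_{n+1}$ and the coverage of ordinary quantile regression follow from the conditional convergence in Step 2. The coverage of $\hat C$ follows from Theorem 3. ∎

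## G Technical lemmas

**Lemma 7.** *Under Assumptions 1–3, there is a sequence $\nu_n\to0$, with $\nu_n\ge1/n$, for which the following hold for every $k\le n+1$.*

*(a) Let $H$ be a deterministic, proper, lower semicontinuous function, not necessarily convex, with domain in $\mathbb B$. Then*

$$V=\min_\beta\Big\{\sum_{i\le k}(\ell_i(\beta)-\ell(Y_i))+H(\beta)\Big\}$$

*has variance at most $\nu_nn^2$.*

*(b) Let $L(\beta)=\sum_{i\le k}\ell_i(\beta)+\mathcal R(\beta)-g_\Xi^\top\beta$, where $g_\Xi$ is independent of the data and $\Xi\preceq18nI_d$. At the noise level $\sigma=\tau\sqrt n$, the standard deviation of $\operatorname{tr}A_L$ is at most $C\nu_n^{1/4}/\tau^2$.*

*Proof.* For (a), let $V_{(i)}$ and $\beta_{(i)}$ be the value and a minimizer when term $i$ is omitted. Since $\ell$ is non-negative and 1-Lipschitz,

$$|V-V_{(i)}|\le\min\{B\|X_i\|,\ |Y_i|+|X_i^\top\beta_{(i)}|\}.$$

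The Efron–Stein inequality gives

$$\operatorname{Var}V\le2(n+1)\big(B^2+\mathbb E\min\{B^2\|X\|^2,Y^2\}\big).$$

The last expectation is $o(n)$, because $Y$ is tight and $\mathbb E\|X\|^4\le Cn^2$.

For (b), put

$$\phi(t)=\sum_{i\le k}\ell(Y_i)+\mathbb E_Z\max_\beta\Big\{t\sigma Z^\top\beta-L(\beta)-\frac{\tau n}2\|\beta\|^2\Big\}.$$

Apply part (a) to the data and the Gaussian Poincaré inequality to $g_\Xi$. This gives $\operatorname{Var}\phi(t)\le\nu_nn^2+18B^2n\le C\nu_nn^2$.

Also, $\phi'(1)=\sigma^2\operatorname{tr}A_L$, and $\phi'$ is Lipschitz with constant $\sigma^2d/(\tau n)$. So for $h>0$,

$$\Big|\operatorname{tr}A_L-\frac{\phi(1+h)-\phi(1)}{h\sigma^2}\Big|\le\frac{Ch}\tau .$$

The standard deviation of $\operatorname{tr}A_L$ is therefore at most $Ch/\tau+C\sqrt{\nu_n}/(h\tau^2)$. Take $h=\nu_n^{1/4}$. ∎
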